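# Expediency of Irregular Cellular Learning Automata at Small Learning Rates Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*— An irregular cellular learning automaton (*ICLA*) is a graph of learning automata that are penalized by a local rule. It is expedient if every automaton ends up doing better than pure chance. Esnaashari and Meybodi asserted that, under the linear reward-penalty algorithm with a sufficiently small learning rate, every ICLA has a unique equilibrium and is expedient. This paper shows that both assertions fail and that no algorithmic test can replace the second. On one fixed finite complete graph, with two actions per cell, a common learning rate, and rational penalties strictly between 0 and 1, it is undecidable whether an ICLA is expedient at all sufficiently small rates. For those that are, no computable function of the length of the rule says how small the rate must be. With real penalties, the action probabilities of *m* chosen cells can follow any continuous curve bounded away from 0 and 1 as the rate tends to zero, up to reparametrization and a vanishing error. The possible limit sets of their means are exactly the nonempty compact connected subsets of the open unit cube.**

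***Index Terms*— Irregular cellular learning automata, Expediency, Steady state, Undecidability, Stochastic approximation.**

## I. Introduction

A learning automaton (*LA*) draws an action from a probability vector, receives a penalty, and adjusts the vector by an amount proportional to its learning rate [2]. A cellular learning automaton places such automata on a lattice and lets the actions in each neighborhood determine the penalties [3]. Esnaashari and Meybodi [1] replaced the lattice by an arbitrary graph and called the result an irregular cellular learning automaton (*ICLA*).

For the linear reward-penalty algorithm $L_{RP}$, three conclusions are stated in [1]. The configuration converges in distribution, the approximating ordinary differential equation (*ODE*) has a unique and globally stable equilibrium, and the ICLA is expedient under every local rule. The analysis is restricted there to sufficiently small learning rates. The last two conclusions rest on invalid steps. Appendix C of [1] assumes that a coordinate at its equilibrium value has zero velocity whatever the other coordinates are, and Appendix E of [1] treats the action probabilities of neighboring cells as independent. One may still hope for a corrected theory, with a test for the expedient rules, an estimate of how small the rate must be, and a method for finding the limiting steady state.

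In this paper, we show that none of the three exists, even on a fixed finite graph with two actions per cell. Expediency at small rates is undecidable, and so are the existence and the approximate location of the limiting steady state (Theorem 4). The required learning rate has no computable lower bound (Corollary 2). We also determine exactly which limit sets the mean action probabilities of chosen cells can have (Corollary 1). All of these results come from one construction, in which the steady state, as a function of the learning rate, traces a prescribed solution of a polynomial ODE (Theorem 1).

For stochastic approximation with a constant step, the general theory says that limits of stationary laws are invariant under the ODE [5]. For regularly perturbed chains with finitely many states, the limit exists [6]. Wilder behavior is known on *infinite* lattices, both for Gibbs measures at low temperature [7][8] and for noisy cellular automata. The closest results are those of Marsan and Sablik, who proved that strong stochastic stability of cellular automata is undecidable [9] and studied which sets occur as their zero-noise limits [10]. For learning in finite games, Andrade, Frongillo, and Piliouras [11] proved that reachability is undecidable for the *noiseless* replicator dynamics from a *specified initial point*.

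The systems considered here have a fixed finite number of cells, are noisy, and forget their initial configuration. At each fixed rate their steady state is computable, in line with [12]. We know of no earlier undecidability or classification theorem of this kind for the stationary laws of a finite learning system, or of a stochastic approximation with polynomial drift. Besides standard probability, the proofs use two published theorems: the universal ODE of Bournez and Pouly [13] and the Diophantine representation of recursively enumerable sets [14].

Section II fixes the model. Section III gives the construction, and Section IV derives its consequences. A three-cell example is solved exactly in Section V, and Section VI concludes. The longer proofs are in the appendices.

## II. ICLA with Two Actions per Cell

### A. The Model

**Definition 1.** A *binary ICLA* consists of a finite undirected graph with cells $1,\dots,n$ and a local rule $\mathcal F^i:\{-1,1\}^n\to(0,1)$ for each cell, which depends only on the actions of cell $i$ and its neighbors. It is *rational* if all values of the rules are rational.

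At each step the cells choose their actions independently, cell $i$ choosing $\alpha_i=1$ with probability $p_i$. Cell $i$ then receives the penalty $\beta_i=\mathcal F^i(\alpha)$. All cells use the S-model $L_{RP}$ algorithm of [1] with a common rate $a\in(0,1)$. Thus $p_i$ becomes $(1-a)p_i+a(1-\beta_i)$ if $\alpha_i=1$, and $(1-a)p_i+a\beta_i$ otherwise. In terms of $x_i=2p_i-1$,

$$x(k+1)=(1-a)\,x(k)+a\,h(\alpha(k)),\qquad h_i(\alpha)=\alpha_i\bigl(1-2\mathcal F^i(\alpha)\bigr).\tag{1}$$

Conversely, every map $h:\{-1,1\}^n\to(-1,1)^n$ defines a binary ICLA on the complete graph $K_n$, through $\mathcal F^i=(1-\alpha_ih_i)/2$. We shall specify rules by giving $h$.

Below, $c$ and $C$ denote positive constants that are independent of $a$ and may change from line to line.

### B. The Steady State

**Lemma 1.** For each $a\in(0,1)$, a binary ICLA has a unique stationary law $\mu_a$, and $x(k)$ converges in distribution to $\mu_a$ from every initial configuration. For a polynomial $\phi$, the mean $\mathrm E_a\phi=\int\phi\,d\mu_a$ is continuous in $a$. If the ICLA, $a$, and $\phi$ are rational, this mean can be computed to any accuracy.

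***Proof*:** This is a classical kind of result for contracting learning models [4]. A coupling proof is given in Appendix A. ■

We call $\mu_a$ the *steady state*.

### C. Expediency

Let $d_i^{\pm}(x)=\mathrm E[\beta_i\mid x,\alpha_i=\pm1]$ and $D_i(x)=\mathrm E[\beta_i\mid x]$. A pure-chance choice in cell $i$ has average penalty $\bar d_i=(d_i^++d_i^-)/2$.

**Definition 2.** The *gain* of cell $i$ is $G_i(a)=\mathrm E_a[\bar d_i-D_i]$. The ICLA is *expedient at rate $a$* if $G_i(a)>0$ for all $i$.

This is inequality (26) of [1], with the pure-chance penalty averaged over the random limiting configuration. That inequality can also be read with $\bar d_i(\mathrm E_ax)$ in place of $\mathrm E_a\bar d_i$. The results of Sections IV and V hold under both readings.

**Lemma 2.** In every binary ICLA,

$$G_i(a)=\mathrm E_a\bigl[\bar d_i\,x_i^2\bigr]-\frac a4\,\mathrm E_a\bigl[(h_i(\alpha)-x_i)^2\bigr]>-a.\tag{2}$$

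***Proof*:** Put $f_i=\mathrm E[h_i\mid x]-x_i=d_i^--d_i^+-2\bar d_ix_i$. Then

$$\bar d_i-D_i=\tfrac12x_i(d_i^--d_i^+)=\bar d_ix_i^2+\tfrac12x_if_i .$$

Stationarity of $x_i^2$ under (1) gives $2\mathrm E_a[x_if_i]+a\mathrm E_a[(h_i-x_i)^2]=0$, which yields the identity. The inequality follows from $|h_i-x_i|<2$. ■

The expediency theorem of [1] is therefore true for binary ICLA up to an error of $a$. It is the exact statement that turns out to be undecidable.

## III. An ICLA That Solves a Differential Equation

A process in its steady state has no initial condition, so it cannot simply be started on a prescribed trajectory. We instead let it restart that trajectory again and again. The restarts are triggered by the randomness of the actions, and so they become rarer as $a$ decreases.

### A. Polynomial Drifts

**Lemma 3.** Let $P$ be a polynomial vector field on $[-1,1]^q$. Suppose that, for some $c_0>0$ and all $j$, we have $P_j\le-c_0$ on the face $y_j=1$ and $P_j\ge c_0$ on the face $y_j=-1$. Then there are $\varepsilon\in(0,1)$, an integer $N$, and a binary ICLA with $q$ groups of $N$ cells and $q$ extra cells, with the following property. In the steady state, the extra cells have $x_i=1/2$, the cells of group $j$ share a value $y_j$, and

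$$y(k+1)=y(k)+\eta\,[P(y(k))+\xi(k)],\qquad\eta=\varepsilon a.\tag{3}$$

Given the past, $\xi(k)$ has mean zero, norm at most $C$, and covariance at least $c$ times the identity.

The numbers $\varepsilon$ and $N$ depend only on $q$, $c_0$, and bounds on the degree and coefficients of $P$. When these data are fixed, the penalties are fixed affine functions, with rational coefficients, of the coefficients of $P$.

***Proof*:** The actions of a group are independent samples with a common mean, from which the rule forms a bounded unbiased estimate of $y+\varepsilon P(y)$. This is the Bernstein polynomial idea familiar from Bernoulli factories [17]. Details are in Appendix B. ■

### B. A Normal Form for Trajectories

**Definition 3.** Let $V$ be a polynomial vector field, let $m$ be at most its dimension, and let $3/4\le b<1$. A solution $v(t)$ of $\dot v=V(v)$ is *$(m,b)$-admissible* if it exists for all $t\ge0$ and its *output* $w=(v_1,\dots,v_m)$ stays in $[-b,b]^m$. The other coordinates may be unbounded.

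**Lemma 4.** Given $V,m,b$, there are a dimension $r$, a polynomial $\Sigma$, and a polynomial vector field $Z$ with Lipschitz constant at most $1/100$ on $[-1,1]^r$, such that every admissible $v$ yields a solution $\zeta(\tau)$, $\tau\ge0$, of $\dot\zeta=Z(\zeta)$ with these properties:

1. The first $m$ coordinates of $\zeta$ equal $w$ composed with an increasing homeomorphism of $[0,\infty)$. The others lie in $[1/4,3/4]$.
2. The polynomial $W=\Sigma-\Sigma(\zeta(0))$ vanishes along $\zeta$ and is at least $1/2$ on the boundary of $[-1,1]^r$.
3. $\tau|\dot\zeta(\tau)|\to0$ as $\tau\to\infty$.
4. If $|v(t)|\to\infty$ and $w(t)$ converges, then $\zeta(\tau)$ converges.

If $V$ has rational coefficients, so do $Z$ and $\Sigma$. The point $\zeta(0)$ is a fixed rational function of $v(0)$, with rational coefficients.

***Proof*:** We compactify by stereographic projection, as was done for Turing-complete polynomial flows in [18]. We then slow down time and add one coordinate. Details are in Appendix B. ■

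### C. Clock, Switch, and Register

The construction has a *clock* $u\in[-4,2]^2$, a *switch* $s\in[-4,2]$, and a *register* $z\in[-1,1]^r$. Put $u^*=(1,0)$, $u^\perp=(-u_2,u_1)$, and

$$\omega(u)=u_2^2\,|u-u^*|^2,\qquad g(u)=|u-u^*|^{60},\qquad\lambda(s)=s^2(1-s)^4.$$

For a constant $M\ge1$, let $P$ be the vector field

$$\begin{aligned}
\dot u&=\omega(u)\,u^\perp+M(1-|u|^2)\,u,\\
\dot s&=\lambda(s)(1-s)-g(u)\,s,\\
\dot z&=\lambda(s)Z(z)-\bigl(g(u)+MW(z)^6\bigr)\bigl(z-\zeta(0)\bigr).
\end{aligned}\tag{4}$$

The clock moves around the unit circle and pauses at two rest points until noise carries it past them. At $-u^*$ it pauses for a time of about $\eta^{-1/3}$, during which $s$ is reset to $0$ and $z$ to $\zeta(0)$. At $u^*$ it pauses for the much longer time $\eta^{-3/5}$, during which $z$ follows $\zeta$. The switch also needs noise to leave $0$. This delays the start of the register until the resetting force $g$ is negligible, so that the initial point of the trajectory is not distorted.

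Gating an ODE by a clock is a standard device in analog computation [19]. Noise-driven rotation through a degenerate rest point was studied in [20].

**Lemma 5.** For each small $\eta$, let $y=(u,s,z)$ be a stationary Markov chain in $[-4,2]^3\times[-1,1]^r$ that satisfies (3), with $P$ given by (4) and noise as in Lemma 3. Then, as $\eta\to0$,

$$y(0)-\bigl(u^*,\,1,\,\zeta(\log(1/\eta))\bigr)\to0\quad\text{in probability}.$$

***Proof*:** We bound the accumulated noise and the pause lengths over a long time interval. We then show that the process is near the stated point during all but a vanishing fraction of each turn of the clock. The full argument is in Appendix C. ■

## IV. Behavior of ICLA at Small Learning Rates

### A. The Possible Steady States

**Theorem 1.** Given $V,m,b$ as in Definition 3, there is an $n$ with the following property. For every admissible solution $v$ with output $w$, there are a binary ICLA on $K_n$ and deterministic configurations $\bar x(a)$ such that

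$$\mathrm E_a|x-\bar x(a)|\to0\quad(a\to0),\qquad(\bar x_1(a),\dots,\bar x_m(a))=w(t_a),\tag{5}$$

where $t_a$ is continuous in $a$ and increases to infinity as $a$ decreases to $0$. In addition:

1. Every coordinate of $\bar x(a)$ equals a coordinate of $w(t_a)$ or lies in $[1/4,3/4]$.
2. If $|v(t)|\to\infty$ and $w(t)$ converges, then $\bar x(a)$ converges as $a\to0$.
3. For fixed $V$ with rational coefficients and for rational $v(0)$, the ICLA is rational and can be computed from $v(0)$.

***Proof*:** Apply Lemma 4 and form (4). We first check that this field points strictly into its box.

- We have $\dot s\le-4$ at $s=2$ and $\dot s\ge4$ at $s=-4$.
- On a face $u_j\in\{-4,2\}$, the radial term has inward component at least $6M$.
- On a face $z_j=\pm1$, the last term of (4) has inward component at least $M2^{-6}(1-b)$.

The remaining terms are bounded independently of $M$, so a large integer $M$ suffices. The field depends on $v$ only through $\zeta(0)\in[-b,b]^r$. Hence $M$, the inward margin, and the bounds on degree and coefficients are independent of $v$.

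Map each of the first three coordinates onto $[-1,1]$ by $y\mapsto(y+1)/3$, and apply Lemma 3. The number of cells does not depend on $v$. Number the cells so that the first $m$ represent the first $m$ register coordinates.

Undoing the affine map preserves the form of (3), so Lemma 5 gives (5). Here $t_a$ is the time that corresponds to $\tau=\log(1/(\varepsilon a))$ in Lemma 4. The values $u=u^*$ and $s=1$ are mapped to $2/3,1/3,2/3$. Claims 1–3 now follow from Lemmas 3 and 4. ■

Bournez and Pouly [13, Theorem 1.3] proved that there is one fixed polynomial vector field $V_0$ with the following property. For all continuous $f:\mathbb R\to\mathbb R$ and $\epsilon:\mathbb R\to(0,\infty)$, some solution of $\dot v=V_0(v)$, defined on all of $\mathbb R$, satisfies $|v_1(t)-f(t)|\le\epsilon(t)$ for all $t$.

**Theorem 2.** For every $m\ge1$ and $0<b<1$ there is an $n$ with the following property. For every continuous curve $\gamma:[0,\infty)\to[-b,b]^m$, some binary ICLA on $K_n$ satisfies

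$$\mathrm E_a\bigl|(x_1,\dots,x_m)-\gamma(t_a)\bigr|\to0\qquad(a\to0),$$

where $t_a$ is continuous and increases to infinity as $a$ decreases to $0$.

***Proof*:** We may assume $b\ge1/2$. Extend $\gamma$ by a constant to negative times. Let $V$ consist of $m$ copies of $V_0$, and approximate the coordinates of $\gamma$ with $\epsilon(t)=(1-b)/(2+t^2)$. After reordering coordinates, this gives an $(m,(1+b)/2)$-admissible solution with $w(t)-\gamma(t)\to0$. Apply Theorem 1. ■

**Corollary 1.** A set $S$ is the set of accumulation points of $\mathrm E_a(p_1,\dots,p_m)$, as $a\to0$, for some binary ICLA if and only if $S$ is a nonempty compact connected subset of $(0,1)^m$.

***Proof*:** We work in the coordinates $x$. By (1), $\mathrm E_ax=\mathrm E_ah(\alpha)$, so the means stay in a compact subset of the open cube. They are continuous in $a$ by Lemma 1. Their accumulation set is thus a decreasing intersection of nonempty compact connected sets, and has the same three properties.

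Conversely, let $S$ have these properties. For each $j$, there is a finite sequence in $S$ that starts and ends at a fixed base point, has steps shorter than $1/j$, and passes within $1/j$ of every point of $S$. Join all these sequences by line segments. The resulting curve lies in the convex hull of $S$ and has accumulation set $S$. Apply Theorem 2. ■

In Theorem 1, every accumulation point of $\bar x(a)$ is an equilibrium of the ODE of [1], because the drift has mean zero under $\mu_a$. These ICLA can therefore have a continuum of equilibria, contrary to Corollary 3 of [1].

### B. Expediency

To turn the output into a statement about expediency, we attach two cells $A$ and $B$ with

$$h_A=\tfrac12\bigl(\alpha_1-\tfrac12\bigr)\alpha_B,\qquad h_B=\tfrac12\alpha_A.\tag{6}$$

The rules of the old cells are unchanged.

**Lemma 6.** Take an ICLA from Theorem 1 with $m=1$ and $1/4\le w\le3/4$, and attach the cells (6). For all small $a$, every cell other than $A$ has positive gain, and

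$$G_A(a)=\frac{3\chi_a}{128\,(2-\chi_a)}\,a+o(a),\qquad\chi_a=\tfrac12\bigl(w(t_a)-\tfrac12\bigr).\tag{7}$$

***Proof*:** The old cells are handled by Lemma 2. For the new cells we solve the stationary second-moment equations to first order. The calculation is in Appendix D. ■

**Theorem 3.** There is a rational binary ICLA that is expedient along one sequence of learning rates tending to zero and is not expedient along another.

***Proof*:** The function $w(t)=\frac12+\frac14\sin t$, together with $\cos t$, solves an affine ODE with rational data. Apply Theorem 1 and Lemma 6. Since $t_a$ takes all large values, $\chi_a$ takes each of the values $\pm1/8$ at arbitrarily small rates. ■

### C. Undecidability

Fix a recursively enumerable set $\mathcal H\subset\mathbb N$ that is not recursive.

**Lemma 7.** There is a polynomial vector field with rational coefficients that has, for each $\ell\in\mathbb N$, a solution on $[0,\infty)$ with the following properties. Its initial point is an integer vector computable from $\ell$. Its coordinates include $t$ and a nondecreasing function $I(t)$ with $I(0)=0$. If $\ell\notin\mathcal H$, then $I\le1$. If $\ell\in\mathcal H$, then $I(t)\to\infty$.

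***Proof*:** We use Richardson's method [15] for passing from Diophantine equations to elementary functions. The constant $\pi$ must be avoided, which Laczkovich [16] achieved for Richardson's problem. Appendix E gives a direct proof of the form needed here. ■

**Theorem 4.** There is an $n$ such that each of the following problems is undecidable for rational binary ICLA on $K_n$.

(a) Decide whether the ICLA is expedient at all sufficiently small rates. This remains undecidable under the promise that otherwise some cell has negative gain at all sufficiently small rates.

(b) Given that $\mu_a$ converges, as $a\to0$, to a point mass at which $p_1<0.02$ or $p_1>0.98$, decide which inequality holds.

(c) Decide whether $\mu_a$ converges weakly as $a\to0$.

***Proof*:** Adjoin $\Theta=1/(1+I/99)$, $\sin I$, and $\cos I$ to the system of Lemma 7. It remains a fixed polynomial system with rational data. The limit of $\Theta$ is $0$ if $\ell\in\mathcal H$ and lies in $[0.99,1]$ otherwise. In each part we adjoin an output $w$ as the first coordinate and apply Theorem 1 with $m=1$ and $b=0.99$. The ICLA is computable from $\ell$, and its size is independent of $\ell$.

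For (a), take $w=3/4-\Theta/2$ and attach the cells (6). If $\ell\in\mathcal H$, then $\chi_a\to1/8$, and the ICLA is expedient at all small rates. Otherwise $\chi_a$ has a negative limit, and $G_A(a)<0$ at all small rates.

For (b), take $w=0.99(1-2\Theta)$. Since $t$ is a coordinate, claim 2 of Theorem 1 shows that $\mu_a$ converges to a point mass. At that point, $p_1=0.995$ if $\ell\in\mathcal H$, and $p_1<0.015$ otherwise.

For (c), take $w=\frac12\sin I$. If $\ell\notin\mathcal H$, then $w$ converges, and so does $\mu_a$. If $\ell\in\mathcal H$, then $\mathrm E_ax_1$ accumulates at both $1/2$ and $-1/2$.

To obtain the same $n$ in all three parts, add cells with $h_i=1/2$. In the steady state these have $x_i=1/2$ and gain $1/8$. ■

The margin in (a) is of order $a$, and by Lemma 2 a negative gain cannot be of larger order. A constant margin is possible in the comparison with the *pure-chance ICLA* of [1], in which all cells choose uniformly. Add to the ICLA in (b) a further $5n$ cells with penalty $1/2+\alpha_1/4$. Their total average penalty differs from its pure-chance value by $5n\,\mathrm E_ax_1/4$, which exceeds $1.2n$ in absolute value for small $a$. The old cells contribute a difference of less than $n$. So it is also undecidable whether slow learning lowers the total average penalty.

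**Corollary 2.** For the $n$ of Theorem 4, there is no computable function $a_0:\mathbb N\to\mathbb Q\cap(0,1)$ with the following property: every rational binary ICLA on $K_n$ whose rule has length $k$ bits, and which is expedient at all sufficiently small rates, is expedient at all rates $a\le a_0(k)$.

***Proof*:** Suppose $a_0$ exists, and consider the ICLA built from $\ell$ in part (a), with rule length $k$. Then $\ell\notin\mathcal H$ if and only if $G_A(a)<0$ for some rational $a\le a_0(k)$. By Lemma 1, this condition is recursively enumerable. Hence $\mathcal H$ would be recursive. ■

## V. An Exactly Solvable Example

The two cells (6) already refute Theorem 5 of [1] on a path with three cells. Let $h_1=1/4$, so that

$$\mathcal F^1=\tfrac12-\tfrac18\alpha_1,\qquad\mathcal F^A=\tfrac12-\tfrac14\bigl(\alpha_1-\tfrac12\bigr)\alpha_A\alpha_B,\qquad\mathcal F^B=\tfrac12-\tfrac14\alpha_A\alpha_B.$$

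All penalties lie in $[1/8,7/8]$, and $x_1=1/4$ in the steady state. Write $S_A=\mathrm E_ax_A^2$, $S_B=\mathrm E_ax_B^2$, and $\Gamma=\mathrm E_a[x_Ax_B]$. Stationarity in (1) gives

$$\begin{aligned}
(2-a)S_A&=-\tfrac14(1-a)\Gamma+\tfrac a4,\\
(2-a)S_B&=(1-a)\Gamma+\tfrac a4,\\
\bigl(2-\tfrac{15a}{16}\bigr)\Gamma&=(1-a)\bigl(\tfrac12S_A-\tfrac18S_B\bigr).
\end{aligned}$$

Therefore

$$G_A(a)=-\frac\Gamma{16}=-\frac{3a(1-a)}{16\,[(2-a)(64-30a)+8(1-a)^2]}.$$

This is negative at every rate $a\in(0,1)$, and it agrees with (7) for $\chi_a=-1/8$. The loss comes entirely from the correlation between $x_A$ and $x_B$, which the independence step in [1] discards.

## VI. Conclusion

For binary ICLA, convergence in distribution holds at every learning rate, and expediency holds up to an error equal to that rate. This paper has shown that these facts cannot be completed to an effective theory for arbitrary local rules. On a fixed finite graph, expediency at small rates is undecidable and the required rate has no computable bound. The limit sets of the mean action probabilities of chosen cells are restricted only by being nonempty, compact, connected, and interior.

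These are worst-case results. The graph is large, the rules are highly degenerate, and $t_a$ grows no faster than an iterated logarithm of $1/a$. Lemma 3 also uses the real-valued reinforcement of the S-model. We make no claim about generic rules, graphs of small degree, or binary reinforcement signals.

## Appendix A

***Proof of Lemma 1*:** From step 1 onward, $|x_i|\le\kappa:=1-a+a\max_{i,\alpha}|h_i(\alpha)|<1$. Run two copies $x,x'$. Couple their actions independently across cells, so that cell $i$ disagrees with probability $|x_i-x_i'|/2\le\kappa$. At a step where all actions agree, $x-x'$ is multiplied by $1-a$.

From any step $k\ge1$, the conditional probability of never disagreeing again is therefore at least

$$\pi_0=\prod_{j\ge0}\bigl(1-\kappa(1-a)^j\bigr)^n>0.$$

The conditional probability that a next disagreement occurs, but only after at least $l$ agreeing steps, is at most $n(1-a)^l/a$. Hence the probability of any disagreement after step $l^2$ is at most

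$$(1-\pi_0)^l+l\,n(1-a)^l/a.$$

For continuous $\phi$, put $\phi_k(x)=\mathrm E[\phi(x(k))\mid x(0)=x]$. The bound shows that $\max\phi_k-\min\phi_k\to0$, uniformly for $a$ in compact subsets of $(0,1)$. A stationary law $\mu_a$ exists because the chain is Feller on a compact space, and any such law satisfies

$$\min\phi_k\le\int\phi\,d\mu_a\le\max\phi_k.$$

This proves uniqueness and convergence. If $\phi$ is a polynomial, then $\phi_k$ is an explicitly computable polynomial in $a$, $x$, and the values of $h$. Locally uniform convergence gives continuity in $a$, and the last display gives computability. ■

## Appendix B

***Proof of Lemma 3*:** Put $Q(y)=y+\varepsilon P(y)$. In a strip along the face $y_j=1$ we have $P_j\le-c_0/2$, and the reverse bound holds along the opposite face. So there are rational $\varepsilon,\kappa\in(0,1)$, depending only on the stated data, with $|Q_j|\le1-\kappa$ on the cube.

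Let $\bar\alpha_j$ be the average action in group $j$. Let $U_{j,l}$ be the average of $\alpha_{i_1}\cdots\alpha_{i_l}$ over all $l$-tuples of distinct cells in that group, with $U_{j,0}=1$. Comparing sampling with and without replacement gives $|U_{j,l}-\bar\alpha_j^{\,l}|\le l^2/N$.

Obtain $\hat Q_j(\alpha)$ from $Q_j$ by replacing each monomial $\prod_iy_i^{l_i}$ with $\prod_iU_{i,l_i}$. For $N$ large, $|\hat Q_j(\alpha)-Q_j(\bar\alpha)|\le\kappa/2$ for all $\alpha$. Give each extra cell the rule $h=1/2$, and denote the action of the $j$th extra cell by $\alpha_j'$. Give every cell of group $j$ the same rule,

$$h^{(j)}=\hat Q_j(\alpha)+\tfrac\kappa4\bigl(\alpha'_j-\tfrac12\bigr).$$

Then $|h^{(j)}|\le1-\kappa/8$.

Consider the configurations that are constant on each group and equal to $1/2$ on the extra cells. By (1), they form a closed invariant set, which carries $\mu_a$ by Lemma 1. On this set, independence of the actions gives $\mathrm E[h^{(j)}\mid x]=Q_j(y)$. So (3) holds with $\xi_j=(h^{(j)}-Q_j(y))/\varepsilon$. The extra cells contribute independent terms of variance $3\kappa^2/(64\varepsilon^2)$, which gives the covariance bound. ■

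***Proof of Lemma 4*:** We make three changes of time.

First put $\sigma=1/(1+|v|^2)$ and $\nu=\sigma v$. Let $k$ bound the degree of $V$, so that $\tilde V(\nu,\sigma)=\sigma^kV(\nu/\sigma)$ is polynomial. The time $t_1=\int_0^t\sigma^{-k}$ ranges over $[0,\infty)$. In this time,

$$w'=(\tilde V_1,\dots,\tilde V_m),\qquad\sigma'=-2\sigma\,\nu\cdot\tilde V,\qquad\nu'=\sigma\tilde V-2(\nu\cdot\tilde V)\nu.$$

This is a polynomial system, and the solution is bounded.

Next write $t_1=\log(1+\log(1+t_2))$, and adjoin $l_1=1/(1+t_2)$ and $l_2=1/(1+\log(1+t_2))$. In the time $t_2$, the preceding right-hand sides are multiplied by $l_1l_2$, while $l_1'=-l_1^2$ and $l_2'=-l_1l_2^2$. All derivatives are now $o(1/t_2)$.

Every coordinate other than those of $w$ lies in $[-1,1]$. Apply $y\mapsto(2+y)/4$ to each of these coordinates. We obtain a solution $X(t_2)\in[-b,b]^{r-1}$ of a fixed polynomial system $X'=F(X)$.

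Finally, choose an even positive integer $l$ with $rb^l\le1/8$, and put

$$\Sigma_0(X)=\sum_jX_j^l,\qquad\varphi=\bigl(\tfrac14+\Sigma_0(X(0))-\Sigma_0(X)\bigr)^{1/2}.$$

Then $\varphi^2\in[1/8,3/8]$ and $\varphi(0)=1/2$. Define $\tau$ by $dt_2/d\tau=\kappa\varphi$, where $\kappa>0$ is rational. The curve $\zeta=(X,\varphi)$ solves

$$\frac{dX}{d\tau}=\kappa\varphi F(X),\qquad\frac{d\varphi}{d\tau}=-\frac\kappa2\nabla\Sigma_0(X)\cdot F(X).$$

This defines $Z$, and a small $\kappa$ gives the Lipschitz bound. Property 1 holds by construction.

The polynomial $\Sigma=\Sigma_0(X)+\varphi^2$ has a constant value of at most $3/8$ along $\zeta$, and it is at least $1$ on the boundary of the cube. This gives property 2. Property 3 holds because $t_2/\tau$ lies between two positive constants. If $|v|\to\infty$, then $\sigma,\nu,l_1,l_2$ all tend to zero, which gives property 4. The rationality claims can be read from the formulas. ■

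## Appendix C

***Proof of Lemma 5*:** Let $Y(t)=(u(t),s(t),z(t))$ be the piecewise linear path with $Y(k\eta)=y(k)$. Put

$$L=\log(1/\eta),\qquad H=\eta^{-2},\qquad T=\eta^{-0.61},\qquad\delta=\eta^{0.19},\qquad\rho=\eta^{0.02}.$$

Note that $\eta T=o(\delta)$. Throughout, $\eta$ is sufficiently small. Steps 1–3 describe an event of probability $1-o(1)$ for the path on $[0,H]$. Steps 4–6 are deterministic consequences of that event.

*Step 1: accumulated noise.* Let $\phi$ be a fixed smooth scalar or vector function. With probability $1-o(1)$,

$$\Bigl|\phi(Y(t'))-\phi(Y(t))-\int_t^{t'}(\nabla\phi\cdot P)(Y)\Bigr|\le\delta\tag{8}$$

whenever $0\le t\le t'\le H$ and $t'-t\le T$. Indeed, the Taylor and interpolation errors total $O(\eta T)$. The rest is a sum of $O(T/\eta)$ martingale differences of size $O(\eta)$. By Azuma's inequality, its norm exceeds $\delta/2$ with probability at most

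$$C\exp\bigl(-c\delta^2/(\eta T)\bigr)=C\exp(-c\eta^{-0.01}).$$

There are only polynomially many pairs of grid times.

We apply (8) to $s$, $z$, and $R=|u|^2$. We also apply it to a continuous polar angle $\theta$ of $u$, on intervals where $|u|\ge1/2$. For $\theta$, the martingale difference is defined to be zero at steps where $|u|<1/2$. We call $\nabla\phi\cdot P$ the *drift* of $\phi$. The drift of $R$ is $2MR(1-R)$, and that of $\theta$ is $\omega\ge0$.

Suppose that a quantity $X$ satisfying (8) has drift $-\gamma X+f$, with a scalar $\gamma(t)\ge0$. Then

$$\Bigl|X(t')-e^{-\int_t^{t'}\gamma}X(t)\Bigr|\le\int_t^{t'}|f|+2\delta.\tag{9}$$

To see this, let $E(t')$ be the expression inside the norm in (8). Then $(X-E)'=-\gamma(X-E)-\gamma E+f$. In the variation of constants formula, the term $\gamma E$ contributes at most $\delta$. Adding back $E$ gives (9).

*Step 2: the radius.* While $R<1/2$, the conditional mean increment of $R$ per step is at least $c\eta^2$. By optional stopping, the expected time until $R\ge1/2$ is $O(\eta^{-1})$. With probability $1-o(1)$, this happens before time $\eta^{-1.5}$.

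Apply (9) to $X=R-1$, with $\gamma=2MR$ and $f=0$. Starting it at any moment when $R=1/2$ shows that $R\ge1/3$ throughout the next $T$ time units. Thus $R\ge1/3$ on the interval of length $T$ that follows the first time with $R\ge1/2$, and $|R-1|\le3\delta$ at its end. On each later interval of length $T$, (9) gives $|R-1|\le5\delta$ throughout and $|R-1|\le3\delta$ at the end.

Consequently $\bigl||u|-1\bigr|\le5\delta$ on $[t_0,H]$, where $t_0=2\eta^{-1.5}$. On this interval, for any determination of $\theta$,

$$|u-u^*|\le|\theta|+5\delta,\qquad\omega\le(|\theta|+5\delta)^4,\qquad\omega\le C\sin^2\theta.\tag{10}$$

Also, whenever $|u|\ge1/2$,

$$\omega\ge\tfrac14\sin^2\theta\,(1-\cos\theta).\tag{11}$$

*Step 3: passing a rest point.* Let $q\in\{2,4\}$, and let $X$ be a real function of the state. Suppose that, in some region, its one-step increment satisfies

$$|\Delta X|\le C\eta,\qquad\mathrm E[\Delta X\mid y]\ge c\eta X^q-C\eta^2,\qquad\mathrm E[(\Delta X)^2\mid y]\ge c\eta^2.\tag{12}$$

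We claim that the expected time to leave the region is $O(\eta^{-(q-1)/(q+1)})$, uniformly in the starting point.

Let $\Psi$ be an antiderivative of $\psi(x)=1/(1+(x-1)^q)$. The functions $\Psi,\psi,\psi',\psi''$ are bounded. Put $l=\Lambda\eta^{1/(q+1)}$ and $x=X/l$, where $\Lambda$ is a constant. Taylor's formula gives

$$\frac{l^2}{\eta^2}\,\mathrm E[\Delta\Psi(X/l)\mid y]\ge c\Lambda^{q+1}x^q\psi(x)+\frac{\psi'(x)}2\,\frac{\mathrm E[(\Delta X)^2\mid y]}{\eta^2}-O(l+\eta/l).$$

For $|x|\le1/2$, the first term is nonnegative and the second is bounded below by a positive constant. For $|x|\ge1/2$, the function $x^q\psi(x)$ is bounded below by a positive constant, so the first term dominates when $\Lambda$ is large. Thus the right-hand side is at least $c$ throughout the region. Since $\Psi$ is bounded, optional stopping bounds the expected number of steps by $O(l^2/\eta^2)$. Multiplying by $\eta$ proves the claim.

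By Markov's inequality and the Markov property, the exit time has an exponential tail on this scale. A union bound over starting steps now shows that, with probability $1-o(1)$, the path on $[0,H]$ never remains

- (i) for time $\eta^{-0.605}$ in $\{|u|\ge1/2,\ |\theta|\le3\pi/4\}$;
- (ii) for time $\eta^{-0.34}$ in $\{|u|\ge1/2,\ |\theta-\pi|\le3\pi/4\}$;
- (iii) for time $\eta^{-0.34}$ in $\{s\le1/2,\ g(u)\le\eta\}$.

Angles here are taken modulo $2\pi$. The three cases use $(X,q)=(\theta,4)$, $(\theta-\pi,2)$, and $(s,2)$. The drift condition in (12) follows from (11) and (4). The second-moment condition follows from the covariance bound on $\xi$.

*Step 4: turns of the clock.* After $t_0$, the angle cannot decrease by more than $\delta$ within time $T$. By (ii) and (i), it reaches a value congruent to $\pi/2$ within time $T$, and it then gains each further $2\pi$ within time $T$. Call the intervals between these successive first hitting times *turns*. Complete turns cover all but $o(H)$ of $[0,H]$.

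Fix a turn, and normalize $\theta$ to run from $-3\pi/2$ to $\pi/2$. Let $t_1<\dots<t_5$ be the first times in the turn at which $\theta$ equals

$$-3\pi/2,\qquad-\pi/2,\qquad-\rho,\qquad\rho,\qquad\pi/2.$$

Since the turn has length at most $T$, (8) and (9) apply to all its subintervals. We have

$$c\eta^{-0.19}\le t_2-t_1\le\eta^{-0.34},\qquad t_3-t_2\le\eta^{-0.1},\qquad t_4-t_3\ge c\eta^{-0.57},\qquad t_5-t_4\le\eta^{-0.1}.\tag{13}$$

The first upper bound is (ii). The other two hold because $\omega\ge c\rho^4=c\eta^{0.08}$ on the intervals concerned. For the lower bounds, $\theta$ must cross $[-\pi-\delta,-\pi+\delta]$ and $[-\delta,\delta]$. By (8), each crossing requires $\int\omega\ge\delta$. By (10), $\omega\le C\delta^2$ during the first crossing and $\omega\le C\delta^4$ during the second.

On $[t_1,t_2]$ we have $|u-u^*|\ge\sqrt2-o(1)$, so $g\ge2$. On $[t_3,t_4]$ we have $|u-u^*|\le2\rho$, so $g\le\eta$.

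*Step 5: the reset.* On $[t_1,t_2]$, the drift of $s$ is $-\gamma s$ with $\gamma=g-s(1-s)^5\ge1$. By (9) and (13), $|s|\le3\delta$ on the second half of this interval.

On $[t_2,t_3]$, apply (9) with $\gamma=g$ and $f=s^2(1-s)^5$. As long as $|s|\le6\delta$, it gives

$$|s|\le5\delta+C\delta^2\eta^{-0.1}<6\delta.$$

By continuity, $|s|\le6\delta$ on all of $[t_2-\eta^{-0.1},t_3]$.

On the latter interval, apply (9) to $z-\zeta(0)$, with $\gamma=g+MW^6$ and $f=\lambda Z=O(\delta^2)$. Since $\gamma\ge2$ until $t_2$, we obtain

$$|s(t_3)|\le6\delta,\qquad|z(t_3)-\zeta(0)|\le3\delta.\tag{14}$$

*Step 6: the run.* For $t\in[t_3,t_4]$, put $\tau(t)=\int_{t_3}^t\lambda(s)$. The drift of $1-s$ is $-\lambda(s)\cdot(1-s)+gs$, and $\int|gs|=o(\delta)$. So (9) and (14) give

$$|1-s(t)-e^{-\tau(t)}|\le9\delta.\tag{15}$$

Once $\tau\ge L/4$, this yields $\dot\tau\le C(\eta+\delta^4)$. Since $(\eta+\delta^4)T\to0$, we have $\tau\le L$ throughout $[t_3,t_4]$.

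By (iii), $s$ exceeds $1/2$ at some time no later than $t_3+\eta^{-0.34}$. Since $\tau$ is nondecreasing, (15) keeps $s\ge1/3$ from then until $t_4$. During that period, as long as $\tau\le L/10$, (15) gives $1-s\ge\eta^{0.1}/2$ and hence $\dot\tau\ge c\eta^{0.4}$. Therefore

$$L/10\le\tau(t)\le L,\qquad|1-s(t)|\le2\eta^{0.1}\qquad\text{for }t\in[t_3+\eta^{-0.5},\,t_4].\tag{16}$$

Now put $D(t)=|z(t)-\zeta(\tau(t))|$. Since $W$ vanishes along $\zeta$, we have $|W(z)|\le CD$. By (8), (14), and the Lipschitz bound on $Z$,

$$D(t)\le4\delta+C\eta T+C\int_{t_3}^tD^6+\frac1{100}\int_{t_3}^t\lambda D.$$

As long as $D\le\eta^{0.15}$, the first integral is at most $\eta^{0.29}=o(\delta)$. Gronwall's inequality then gives

$$D(t)\le5\delta\,e^{\tau(t)/100}\le5\eta^{0.18}<\eta^{0.15}.$$

By continuity, this bound holds on all of $[t_3,t_4]$. Finally, property 3 of Lemma 4 gives

$$\sup_{L/10\le\tau\le L}|\zeta(\tau)-\zeta(L)|\to0.$$

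Thus, on the interval in (16), $Y(t)$ is within a deterministic distance $o(1)$ of $(u^*,1,\zeta(L))$.

*Step 7: stationarity.* By (13), the interval in (16) has length at least $c\eta^{-0.57}$, and the rest of the turn has length at most $2\eta^{-0.5}$. So, with probability $1-o(1)$, a fraction $1-o(1)$ of the steps $k\le H/\eta$ have $y(k)$ within the above distance of $(u^*,1,\zeta(L))$. By stationarity, the expected value of this fraction is the probability of the same event at step $0$. ■

## Appendix D

***Proof of Lemma 6*:** The old cells evolve as before, and all coordinates of their $\bar x(a)$ are at least $1/4$. Each $\bar d_i$ is bounded below by a positive constant. By (2) and (5), their gains are bounded away from zero for small $a$. Replacing $\mathrm E_a\bar d_i$ by $\bar d_i(\mathrm E_ax)$ changes these gains by $o(1)$.

For $i\in\{A,B\}$, the function $h_i$ does not depend on $\alpha_i$. So $\bar d_i\equiv1/2$, and the two readings of expediency coincide. Put $\chi=\frac12(x_1-\frac12)$, and define $S_A,S_B,\Gamma$ as in Section V. Then

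$$G_A=\tfrac12\mathrm E_a[\chi x_Ax_B],\qquad G_B=\tfrac14\Gamma.\tag{17}$$

Let $S=x_A^2+x_B^2$. Since $|\chi+\frac12|\le\frac34$, (1) gives

$$\mathrm E[\Delta S\mid x]=2a\bigl((\chi+\tfrac12)x_Ax_B-S\bigr)+O(a^2)\le-aS+Ca^2,$$

and also $(\Delta S)^2\le C(a^2S+a^4)$. Stationarity of $S$ yields $\mathrm E_aS=O(a)$. Stationarity of $S^2$ then yields $\mathrm E_aS^2=O(a^2)$. By (5) and the Cauchy–Schwarz inequality,

$$\mathrm E_a\bigl[|\chi-\chi_a|\,S\bigr]=o(a).\tag{18}$$

Given $x$, the variables $h_A$ and $h_B$ are independent. Their means are $\chi x_B$ and $x_A/2$, and their second moments are $\frac14(\frac54-x_1)$ and $\frac14$. Stationarity of $x_A^2$, $x_B^2$, and $x_Ax_B$, together with (18), gives

$$\begin{aligned}
S_A&=\chi_a\Gamma+\tfrac a8\bigl(\tfrac54-w(t_a)\bigr)+o(a),\\
S_B&=\tfrac12\Gamma+\tfrac a8+o(a),\\
2\Gamma&=\tfrac12S_A+\chi_aS_B+o(a).
\end{aligned}$$

Substituting the first two equations into the third gives $(2-\chi_a)\Gamma=3a/64+o(a)$. Since $|\chi_a|\le1/8$, we have $\Gamma>0$ for small $a$. The lemma follows from (17) and (18). ■

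## Appendix E

***Proof of Lemma 7*:** By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $U(\ell,y_1,\dots,y_k)$ such that $\ell\in\mathcal H$ if and only if $U(\ell,\cdot)$ has a zero in $\mathbb Z^k$. For a large integer $C_0$, the polynomial $\Lambda(\ell,y)=C_0(1+\ell^2+|y|^2)^{\deg U}$ satisfies

$$|U(\ell,y)-U(\ell,\nu)|^2\le\Lambda(\ell,y)\,|y-\nu|^2\qquad\text{whenever }\|y-\nu\|_\infty\le\tfrac12.$$

Put $\varpi(t)=2\arctan t$, so that $0<\pi-\varpi(t)\le8/(1+t)$ for $t\ge0$. Define

$$\Phi(y,t)=2U(\ell,y)^2+2\Lambda(\ell,y)\sum_{j=1}^k\Bigl[\sin^2(\varpi(t)y_j)+\frac{32y_j^2}{(1+t)^2}\Bigr].$$

We have

$$\operatorname{dist}(y_j,\mathbb Z)\le\tfrac12|\sin\pi y_j|\le\tfrac12|\sin(\varpi y_j)|+\frac{4|y_j|}{1+t}.$$

Hence the sum in $\Phi$ is at least $|y-\nu|^2$, where $\nu$ is an integer point nearest to $y$. It follows that $\Phi(y,t)\ge U(\ell,\nu)^2$. Now put

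$$y_j(t)=t\sin(t^{2j-1}),\qquad J(t)=\exp\bigl(t-2t\,\Phi(y(t),t)\bigr),\qquad I(t)=\int_0^tJ.$$

If $\ell\notin\mathcal H$, then $\Phi\ge1$ everywhere. So $J\le e^{-t}$ and $I\le1$.

If $\ell\in\mathcal H$, let $\nu$ be an integer zero of $U(\ell,\cdot)$. There is a ball centered at $\nu$ on which $\Phi\le1/4$ for all large $t$. The curve $y(t)$ comes arbitrarily close to $\nu$ at arbitrarily large times. Indeed, starting from a large $t$, we can make $y_j=\nu_j$ by increasing $t$ by $O(t^{2-2j})$. This changes each $y_i$ with $i<j$ by $O(1/t)$, so we may do it for $j=1,\dots,k$ in turn. The speed of the curve is $O(t^{2k-1})$. Thus there are arbitrarily large $t$ for which $J\ge e^{t/2}$ on an interval of length $ct^{1-2k}$ starting at $t$. Hence $I\to\infty$.

Finally, consider the following functions, for $j=1,\dots,k$:

$$t,\quad\ell,\quad\frac1{1+t},\quad\frac1{1+t^2},\quad\varpi,\quad\sin t^{2j-1},\quad\cos t^{2j-1},\quad\sin(\varpi y_j),\quad\cos(\varpi y_j),\quad J,\quad I.$$

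The derivative of each is an integer polynomial in the members of this list, and these polynomials are the same for every $\ell$. Each initial value is $0$, $1$, or $\ell$. ■
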